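\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Thr}{\textbf{Throughput}}
\newcommand{\Lat}{\textbf{Latency}}
\newcommand{\TTFT}{\textbf{TTFT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\Large Memory-Constrained LLM Inference:\\
A Short Proof of the Nested WAIT Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A request to a large language model uses more GPU memory with every token it
generates, and its final length is unknown when it is admitted. Ao, Luo,
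Simchi-Levi and Wang introduced the Nested WAIT scheduler for this setting. Their
main theorem says that, with a memory buffer logarithmic in the horizon $H$, the
scheduler rarely evicts a request, loses $O(1/H)$ throughput, and has bounded mean
latency. We give a short, self-contained proof with the same buffer and the same
rates. The contents of the $b$-th batch do not depend on when requests arrive.
This separates the arrival times from the output lengths, after which a single
one-line tail inequality controls every queue. No dominating random walks, renewal
epochs or martingales are needed. The same inequality gives a brief proof of the
companion theorem for known output lengths.
\end{abstract}

\section{Introduction}

A large language model (LLM) answers a prompt in two phases.
\begin{itemize}
\item \emph{Prefill.} One iteration reads the input and stores a key-value (KV)
cache for it on the GPU.
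\item \emph{Decode.} Each further iteration emits one token and lengthens the cache
by one unit.
\end{itemize}
Serving many prompts in one batch saves time, but their caches grow together. When
the GPU runs out of room, some prompts are evicted and must start again.

\citet{ao2025} address this with two threshold policies. WAIT, for known output
lengths, admits prompts in groups of fixed size. Nested WAIT, for unknown output
lengths, cuts decoding into segments and regroups the unfinished prompts at each
cut. The main theorem of that paper (its Section~5.2) bounds the eviction
probability, throughput loss and delay of Nested WAIT.

The original proof observes the entry queue at renewal epochs and the other queues
at boundary crossings. It dominates each by a reflected random walk and bounds the
means by Kingman's moment inequality. It then analyzes the boundary walks a second
time, using an exponential martingale, Doob's inequality and a decomposition into
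excursions, to control memory. The queue bounds are carried over to clock time, and
a Poisson Chernoff bound pays for the event of an eviction.

Our proof starts from a structural observation: \emph{arrivals decide when the
$b$-th iteration happens, but not what happens in it.} Every iteration admits the
same number of new prompts, and the rest of the batch is determined by the output
lengths revealed so far. We can therefore study the queues inside the GPU with no
clock, and the entry queue with no output lengths. Counting arrivals joins the two.

\subsection{Summary of Contributions}

\begin{itemize}
\item \emph{One estimate for all queues.} Lemma~\ref{lem:tail} says that one
queueing step preserves an exponential tail. It applies to the actual queues, so no
comparison walks are constructed, and it gives the memory bound and the mean bounds
together. For the entry queue we apply it directly in clock time.
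\item \emph{A direct passage to clock time.} The number of iterations launched by
time $t$ is correlated with the boundary queues, so a bound at each fixed iteration
does not by itself give a bound at time $t$. The original proof leaves this step
implicit. Here it is the one-line inequality~\eqref{eq:drain}.
\item \emph{The full theorem.} We keep the exact buffer and obtain explicit
constants (Theorem~\ref{thm:nested}). The whole proof consists of
\eqref{eq:metrics}, Lemma~\ref{lem:tail} and Appendix~\ref{app:nested}, and it
invokes no result from queueing theory. We also reprove the WAIT theorem, including
critical load (Theorem~\ref{thm:wait}).
\end{itemize}
We count memory as \citet{ao2025} do in the paragraphs that set up their theorem
and in its proof. Their pseudocode counts it more conservatively.
Appendix~\ref{app:pseudo} shows that our argument covers that version too, with the
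same throughput and delay rates. It also shows that the exact eviction bound then
needs a constant amount of extra memory.

\subsection{Other Related Work}

\paragraph*{Queueing Systems.}
Lemma~\ref{lem:tail} is classical. It is the inductive step in Lundberg's
inequality, whose queueing form was proved with martingales by \citet{kingman1964}
and by induction by \citet{kingman1970}. Attaching lists of routing outcomes to
stations, and stopping the input to let a network drain, are devices from the
pathwise theory of Jackson networks \citep{baccelli1994}. What we add is the
observation that Nested WAIT decouples in a way that lets these devices do all the
work.

\paragraph*{LLM Inference.}
The closest work is \citet{ao2025}, which contains the only earlier proof of the
theorem that we know. From it we retain the carryover variable and its recursion,
the charging of new survivors to the stage they have just left, the estimate of the
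root $\theta_k$, and the comparison with an eviction-free system through a union
bound. Each is proved again below. Later papers treat other policies.
\citet{dong2026} cap admissions in slotted time and use a quadratic Lyapunov
function when lengths are known, a standard device that we also use for WAIT at
critical load. \citet{nie2026} prove positive recurrence of work-conserving
policies by a drift argument. \citet{ao2026} study eviction cascades as a dynamical
system.

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The state at time $t$ is
recorded after all completions and launches at $t$. The system is empty, and has no
arrivals, for $t\le0$. Constants in $O(\cdot)$ may depend on the instance, the
thresholds and the constant $K$ of Theorem~\ref{thm:nested}, but not on $\zeta$,
$T$ or $\delta$.

\section{Model}

\subsection{Prompts, Iterations and Memory}

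Prompts arrive at one server as a Poisson process $A(t)$ of rate
$\Lambda=\sum_{j\in[m]}\lambda_j$. Each is independently of type $j$ with
probability $\lambda_j/\Lambda>0$. A type-$j$ prompt has input length $l_j$ and
output length $l_j'\ge1$. It passes through stage $0$ (prefill) and stages
$1,\dots,l_j'$ (decode), advancing one stage in each iteration that includes it.

A prompt uses no memory before prefill. From the launch of its stage $s$ until it
advances or leaves, it holds $l_j+s$ units. An iteration whose batch holds $M$
units lasts $d_0+d_1M$, where $d_0>0$ and $d_1\ge0$. If the total memory would
exceed the capacity $C$, prompts are evicted and wait for prefill again. The order
of eviction plays no role in our proofs.

\subsection{Objective and Fluid Benchmark}

\citet{ao2025} multiply the arrival rates and the service speed by $\zeta\ge1$ and
run the system for time $T$. They then divide throughput by $\zeta$ and multiply
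delays by $\zeta$. This is a change of time unit, so we work with the unscaled
system on $[0,H]$, where
\[
H=\zeta T .
\]
$\Thr$ is the total output length of the prompts completed by time $H$, divided by
$H$. Its fluid benchmark is $\Thr^*=\sum_j\lambda_jl_j'$. $\Lat$ is the total time
that prompts spend in the system during $[0,H]$, divided by the expected number of
arrivals $\Lambda H$. The time to first token, $\TTFT$, is defined in the same way
but counts only the time before a prompt's first output token.

Let $N(t)$ be the number of prompts that have arrived but not completed by time
$t$. The prompts arriving in $[0,H]$ have expected total output length
$H\cdot\Thr^*$, and the total time in the system is $\int_0^HN(t)\,dt$. Hence
\begin{equation}\label{eq:metrics}
\begin{aligned}
0\le\Thr^*-\E[\Thr]&\le\frac{\max_jl_j'}{H}\,\E[N(H)],\\
\E[\TTFT]\le\E[\Lat]&=\frac1{\Lambda H}\int_0^H\E[N(t)]\,dt .
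\end{aligned}
\end{equation}
For all three metrics it is therefore enough to bound $\E[N(t)]$.

\section{Known Output Lengths: The WAIT Algorithm}

WAIT has a positive integer threshold $n_j$ for each type. Call type $j$
\emph{ready} when at least $n_j$ of its prompts await prefill. Whenever the server
is idle and some type is ready, it launches a batch. For every ready type $j$, this
batch admits $n_j$ new prompts and advances the type-$j$ prompts already admitted.
No stage ever holds more than $n_j$ admitted prompts of type $j$, so this agrees
with the original rule of selecting up to $n_j$ per stage. A full batch has memory
and duration
\[
M^\pi=\sum_{j=1}^mn_j\sum_{s=0}^{l_j'}(l_j+s),\qquad \Delta=d_0+d_1M^\pi .
\]

\begin{theorem}[\citealp{ao2025}]\label{thm:wait}
Suppose that $M^\pi\le C$ and $\lambda_j\Delta\le n_j$ for all $j$. Then WAIT never
evicts, and as $H\to\infty$,
\[
\Thr^*-\E[\Thr]=O(H^{-1/2}),\qquad \E[\Lat],\ \E[\TTFT]=O(H^{1/2}).
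\]
If $\lambda_j\Delta<n_j$ for all $j$, these bounds improve to $O(H^{-1})$ and
$O(1)$.
\end{theorem}

A ready type is served within time $\Delta$, whatever the other types do. This
gives a recursion for its queue in time steps of length $\Delta$. The proof is in
Appendix~\ref{app:wait}.

\section{Unknown Output Lengths: The Nested WAIT Algorithm}

\subsection{Algorithm Overview}\label{sec:algorithm}

Now all prompts have input length $l$, and $l_1'<\dots<l_m'$. The scheduler learns
about an output length only by seeing whether the prompt stops. The stages are
divided into \emph{segments}
\[
I_1=\{0,\dots,l_1'\},\qquad I_k=\{l_{k-1}'+1,\dots,l_k'\}\quad(2\le k\le m).
\]
Segment $k$ has a positive integer threshold $n_k$ and is fed by \emph{queue $k$}.
Queue~$1$ is the entry queue of prompts awaiting prefill. For $k\ge2$, queue $k$ is
a \emph{boundary queue}, whose prompts stay on the GPU and hold $l+l_{k-1}'$ units
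each.
\begin{itemize}
\item \emph{Launch.} Whenever the server is idle and queue~$1$ holds at least $n_1$
prompts, take the longest prefix of segments whose queues all meet their
thresholds. In each segment $k$ of this prefix, advance every prompt by one stage
and move a \emph{cohort} of $n_k$ prompts from queue $k$ to the first stage.
\item \emph{Completion.} In each segment $k$ of the prefix, the cohort at the last
stage, if there is one, leaves the segment. Its type-$k$ prompts are complete. The
others, called \emph{survivors}, join queue $k+1$.
\end{itemize}
Each stage holds one cohort or none, so this again agrees with selecting up to
$n_k$ prompts per stage. Cohorts may be chosen by any rule that does not use
unrevealed lengths. Evictions are taken from the boundary queues. Put
\[
M^\pi=\sum_{k=1}^mn_k\sum_{s\in I_k}(l+s),\qquad \Delta=d_0+d_1M^\pi,\qquad
p_k=\frac{\lambda_k+\dots+\lambda_m}{\lambda_{k-1}+\dots+\lambda_m}\quad(k\ge2).
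\]
Every iteration lasts between $d_0$ and $\Delta$, and $p_k$ is the probability that
a prompt leaving segment $k-1$ survives.

\subsection{Main Theorem}

\begin{theorem}[\citealp{ao2025}]\label{thm:nested}
Suppose that
\begin{equation}\label{eq:drift}
\Lambda\Delta<n_1,\qquad 0<p_k<\frac{n_k}{n_{k-1}}<1\quad(2\le k\le m).
\end{equation}
Then for each $k\ge2$ the equation
\begin{equation}\label{eq:root}
e^{-\theta n_k}\bigl(1-p_k+p_ke^{\theta}\bigr)^{n_{k-1}}=1
\end{equation}
has a unique positive root $\theta_k$, and
$\theta_k\ge8(n_k-n_{k-1}p_k)/n_{k-1}$. Fix $K<\infty$, let $\delta\in(0,1)$
satisfy $\delta\le K/(1+\zeta T)$, and assume that
\begin{equation}\label{eq:capacity}
C\ge M^\pi+\sum_{k=2}^m(l+l_{k-1}')\Bigl(n_k+\frac{L}{\theta_k}\Bigr),
\qquad L=\ln\frac{m(1+\zeta T/d_0)}{\delta}.
\end{equation}
Then Nested WAIT, started empty, evicts during the horizon with probability at most
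$\delta$, and
\[
\Thr^*-\E[\Thr]=O\bigl((\zeta T)^{-1}\bigr),\qquad \E[\Lat],\ \E[\TTFT]=O(1).
\]
\end{theorem}

Since $n_k<n_{k-1}$, we have $\sum_{k\ge2}(l+l_{k-1}')n_k\le M^\pi$. The capacity
required by \eqref{eq:capacity} is thus at most
$2M^\pi+L\sum_{k\ge2}(l+l_{k-1}')/\theta_k$. The original statements of both
theorems also assume that $M^\pi$ is at least the fluid memory requirement $M^*$.
We do not use that assumption.

The proof first ignores the capacity. Lemma~\ref{lem:tail} then gives an
exponential tail for the entry queue at each fixed time, and for what is left in a
boundary queue at each fixed launch. To inspect the boundary queues at time $t$, we
imagine that arrivals stop at $t$ and that the server runs until it idles. It will
then have made exactly $\lfloor A(t)/n_1\rfloor$ iterations in all, a number
independent of the output lengths. The extra iterations remove no more prompts from
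a boundary queue than from the entry queue. Finally, a union bound shows that the
capacity is rarely exceeded. Appendix~\ref{app:nested} gives the details.

\section{Conclusion and Future Directions}

The guarantees for Nested WAIT come from two facts: batch contents are independent
of arrival times, and a threshold step preserves an exponential tail. The linear
formula for iteration time enters only through the bounds $d_0$ and $\Delta$. The
proof therefore applies to any function of the batch composition that lies between
them. We have not treated the extensions in the appendix of \citet{ao2025}. When
the mix of output lengths varies with time, survivor counts depend on arrival
times, and it would be interesting to find an equally short argument for that case.

\appendix

\section{A Tail Lemma}

For $\theta>0$, call a random variable $W$ \emph{$\theta$-light} if
$\Prob(W>x)\le e^{-\theta x}$ for all real $x$. The condition is automatic for
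$x<0$. Every nonpositive variable is $\theta$-light, and integrating the tail shows
that every $\theta$-light variable has mean at most $1/\theta$.

\begin{lemma}\label{lem:tail}
Let $W$ be $\theta$-light, and let $X$ be independent of $W$ with
$\E[e^{\theta X}]\le1$. Then every $W'\le(W+X)_+$ is $\theta$-light.
\end{lemma}

\begin{proof}
For $x\ge0$, conditioning on $X$ gives
\[
\Prob(W'>x)\le\Prob(W>x-X)\le\E\bigl[e^{-\theta(x-X)}\bigr]\le e^{-\theta x}.
\qedhere
\]
\end{proof}

If $Y$ is Poisson with mean at most $\mu$, where $0<\mu<n$, the hypothesis holds
for $X=Y-n$ and $\theta=\ln(n/\mu)$. Indeed, since $\ln u\le u-1$,
\begin{equation}\label{eq:poisson}
\ln\E\bigl[e^{\theta(Y-n)}\bigr]\le\mu(e^\theta-1)-n\theta
=n\Bigl(1-\frac\mu n+\ln\frac\mu n\Bigr)\le0 .
\end{equation}

\section{Proof of Theorem~\ref{thm:wait}}\label{app:wait}

Each stage holds at most $n_j$ admitted prompts of type $j$. So memory never
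exceeds $M^\pi$, nothing is evicted, and the number of admitted prompts in the
system is bounded. By \eqref{eq:metrics}, it remains to bound the mean number
awaiting prefill.

Fix $j$ and put $n=n_j$. Let $Q(t)$ count the type-$j$ prompts awaiting prefill,
and let $Y$ count the type-$j$ arrivals in $(t-\Delta,t]$. Then $Y$ is Poisson with
mean at most $\lambda_j\Delta$ and is independent of $Q(t-\Delta)$. If
$Q(t-\Delta)\ge n$, an iteration is in progress at time $t-\Delta$. It ends by time
$t$, and the launch at its end removes $n$ of these prompts. So in all cases
$Q(t)\le\max\{Q(t-\Delta)-n,\,n\}+Y$, and $R=(Q-2n)_+$ satisfies
\[
R(t)\le\bigl(R(t-\Delta)+Y-n\bigr)_+ .
\]
Squaring and using $\E[Y]\le n$ gives $\E[R(t)^2]\le\E[R(t-\Delta)^2]+n+n^2$. Hence
$\E[R(t)]\le\sqrt{(n+n^2)\lceil t/\Delta\rceil}$, which proves the first claim. If
$\lambda_j\Delta<n$, put $\theta=\ln(n/(\lambda_j\Delta))$. By \eqref{eq:poisson},
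Lemma~\ref{lem:tail} and induction on $\lceil t/\Delta\rceil$, $R(t)$ is
$\theta$-light. Thus $\E[R(t)]\le1/\theta$, which proves the second claim.\qed

\section{Proof of Theorem~\ref{thm:nested}}\label{app:nested}

We first check the claim about the root. Let $g(\theta)$ be the logarithm of the
left side of \eqref{eq:root}. Then $g(0)=0$, $g'(0)=n_{k-1}p_k-n_k<0$ and
$0<g''\le n_{k-1}/4$. Also $g(\theta)\to\infty$ as $\theta\to\infty$, because
$n_k<n_{k-1}$. So $g$ has exactly one positive zero $\theta_k$, and
$0=g(\theta_k)\le g'(0)\theta_k+n_{k-1}\theta_k^2/8$ gives the lower bound.

Until Section~\ref{app:evict} we consider the \emph{unconstrained system}, in which
$C=\infty$. Let $N^\circ(t)$ be its population, $Q(t)$ the length of its entry
queue, and $B(t)$ its number of launches by time $t$. For $k\ge2$, the
\emph{carryover} $V_k(b)$ is the number of prompts left in queue $k$ by the latest
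of the first $b$ launches to include segment $k-1$. It is $0$ if there is no such
launch.

Between consecutive launches that include segment $k-1$, no launch includes segment
$k$. During that time queue $k$ can gain prompts only from the last stage of
segment $k-1$, which is not refilled. These two places therefore hold at most
$V_k+n_{k-1}$ prompts together, each using $l+l_{k-1}'$ units. Every other stage
holds at most one cohort. Thus at all times
\begin{equation}\label{eq:account}
\begin{aligned}
\text{memory at time }t&\le M^\pi+\sum_{k=2}^m(l+l_{k-1}')\,V_k(B(t)),\\
N^\circ(t)&\le\sum_{k=1}^mn_k|I_k|+Q(t)+\sum_{k=2}^mV_k(B(t)).
\end{aligned}
\end{equation}

\subsection{The Entry Queue at a Fixed Time}

If $Q(t)>n_1$, the server is busy at time $t$. Its current iteration was launched
in $(t-\Delta,t]$ and removed $n_1$ prompts from the queue. With
$Y=A(t)-A(t-\Delta)$, it follows that in all cases
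\[
Q(t)-n_1\le\bigl((Q(t-\Delta)-n_1)+(Y-n_1)\bigr)_+ .
\]
Here $Y$ is independent of $Q(t-\Delta)$ and Poisson with mean at most
$\Lambda\Delta<n_1$. Put $\theta_1=\ln(n_1/(\Lambda\Delta))$. By
\eqref{eq:poisson}, Lemma~\ref{lem:tail} and induction on $\lceil t/\Delta\rceil$,
\begin{equation}\label{eq:entry}
Q(t)-n_1\ \text{ is $\theta_1$-light for every }t .
\end{equation}

\subsection{The Boundary Queues at a Fixed Iteration}

Let \emph{list $k$} record the numbers of survivors in the successive cohorts that
leave segment $k-1$. Given the arrival times and everything revealed earlier, each
entry is $\mathrm{Binomial}(n_{k-1},p_k)$, because output lengths are independent
and the scheduler does not anticipate them. Without changing the joint law of the
arrivals and the queue lengths, we may thus regard all entries of all lists as
drawn in advance, independently of one another and of $A$.

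Only a launch that includes segment $k-1$ changes $V_k$. Such a launch finds
$V_k+Y$ prompts in queue $k$. Here $Y=0$ at the first $|I_{k-1}|$ of these
launches, while the segment is filling, and afterwards $Y$ runs through list $k$.
The launch includes segment $k$ exactly when $V_k+Y\ge n_k$, so the new carryover
is
\begin{equation}\label{eq:step}
V_k'=V_k+Y-n_k\one\{V_k+Y\ge n_k\}.
\end{equation}
Every launch includes segment~$1$. By induction on $k$, the set of $b$ for which
launch $b$ includes segment $k-1$ is therefore determined by lists $2,\dots,k-1$,
and the sequence $V_k(\cdot)$ is determined by lists $2,\dots,k$. In particular,
\emph{the sequence $V_k(\cdot)$ is independent of $A$.}

Condition on lists $2,\dots,k-1$. Then $V_k(b)$ arises from $0$ by a fixed number
of steps \eqref{eq:step}. In each step
$V_k'-n_k\le((V_k-n_k)+(Y-n_k))_+$, the variable $Y$ is independent of $V_k$, and
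$\E[e^{\theta_k(Y-n_k)}]\le1$, either by \eqref{eq:root} or because $Y=0$. Applying
Lemma~\ref{lem:tail} at each step and removing the conditioning, we obtain that
\begin{equation}\label{eq:boundary}
V_k(b)-n_k\ \text{ is $\theta_k$-light for every }b .
\end{equation}

\subsection{The Population at a Fixed Time}

Let $b^*=\lfloor A(t)/n_1\rfloor$. Since $A(t)=n_1B(t)+Q(t)$, we have
$0\le b^*-B(t)\le Q(t)/n_1$. By \eqref{eq:step}, one launch lowers $V_k$ by at most
$n_k\le n_1$. Hence
\begin{equation}\label{eq:drain}
V_k(B(t))\le V_k(b^*)+Q(t).
\end{equation}
The index $b^*$ is independent of $V_k(\cdot)$, so \eqref{eq:boundary} gives
$\E[V_k(b^*)]\le n_k+1/\theta_k$. With \eqref{eq:account} and \eqref{eq:entry},
this shows that for every $t$,
\[
\E[N^\circ(t)]\le c:=\sum_{k=1}^mn_k|I_k|+m\Bigl(n_1+\frac1{\theta_1}\Bigr)
+\sum_{k=2}^m\Bigl(n_k+\frac1{\theta_k}\Bigr).
\]

\subsection{Evictions, Throughput and Delay}\label{app:evict}

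Launches are at least $d_0$ apart, so $B(H)\le1+H/d_0$. Let $F$ be the event that
$V_k(b)>n_k+L/\theta_k$ for some $k\ge2$ and some $1\le b\le1+H/d_0$. By
\eqref{eq:boundary},
\[
\Prob(F)\le m(1+H/d_0)e^{-L}=\delta .
\]
Outside $F$, \eqref{eq:account} and \eqref{eq:capacity} show that the unconstrained
system uses at most $C$ units throughout $[0,H]$. Run the system with capacity $C$
on the same prompts, with the same selection rule. Outside $F$ it makes the same
moves and never evicts. This proves the eviction bound.

On $F$ we use only $N(t)\le A(H)$. Since $A(H)$ has mean and variance $\Lambda H$,
and $H\delta\le K$, the Cauchy--Schwarz inequality gives, for all $t\le H$,
\begin{align*}
\E[N(t)]&\le\E[N^\circ(t)]+\Lambda H\,\Prob(F)+\E\bigl[(A(H)-\Lambda H)\one_F\bigr]\\
&\le c+\Lambda H\delta+\sqrt{\Lambda H\delta}
\ \le\ c':=c+\Lambda K+\sqrt{\Lambda K}.
\end{align*}
By \eqref{eq:metrics}, the throughput gap is at most $c'l_m'/(\zeta T)$, and both
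mean delays are at most $c'/\Lambda$.\qed

\section{Extension to Conservative Memory Accounting}\label{app:pseudo}

This appendix is not needed for Theorem~\ref{thm:nested}. In setting up and proving
that theorem, \citet{ao2025} charge selected boundary prompts to the first stage of
their new segment, and new survivors to the stage they have just left. This is the
convention of Section~\ref{sec:algorithm}.

Their event-driven pseudocode, read literally, differs in three ways. Stage labels
advance at completion, and a resident prompt with label $s$ is charged $l+s$ units.
A cohort selected from queue $k\ge2$ spends one iteration at label $l_{k-1}'$
before it enters $I_k$. Finally, the memory test is also applied before each launch
to a projected state, in which all prompts about to reach a boundary are assumed to
survive. If that test fails, unselected boundary prompts are evicted.

\begin{proposition}\label{prop:pseudo}
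Consider the literal pseudocode with $m\ge2$, and let $\Delta$ be the duration of
its full iteration. Under the hypotheses of Theorem~\ref{thm:nested}, the
throughput and delay conclusions hold, and the eviction probability is at most
$\kappa\delta$, where $\kappa=\max_{k\ge2}e^{\theta_kn_{k-1}}$. The eviction
probability is at most $\delta$ if $\sum_{k\ge2}(l+l_{k-1}')n_{k-1}$ is added to
the right side of \eqref{eq:capacity}.
\end{proposition}

\begin{proof}
Let $Q$ and $V_k$ count unselected prompts, as before. The extra iteration changes
only the number of initial steps \eqref{eq:step} with $Y=0$, so \eqref{eq:entry},
\eqref{eq:boundary} and \eqref{eq:drain} still hold. Besides its carryover, queue
$k$ contains either at most $n_k$ selected prompts or at most $n_{k-1}$ actual or
projected survivors. Each stage holds at most one cohort. So \eqref{eq:account}
holds, for projected states too, with $V_k+n_{k-1}$ in place of $V_k$. This adds a
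constant to $c$.

With the larger capacity, Section~\ref{app:evict} applies as written. With the
original capacity, lower the level in the definition of $F$ by $n_{k-1}$. Then
\eqref{eq:boundary} gives $\Prob(F)\le\kappa\delta$, and Section~\ref{app:evict}
applies with $\kappa K$ in place of $K$.
\end{proof}

For $m=1$ there are no boundary queues and no change is needed. For $m\ge2$, some
correction to the eviction bound is unavoidable under the literal reading.

\begin{example}
Take $l=1$, $(l_1',l_2')=(1,2)$, $(\lambda_1,\lambda_2)=(0.95,0.05)$,
$(n_1,n_2)=(1000,100)$, $d_0=1$, $d_1=0.01$, $H=10^4$, $K=1$ and $\delta=10^{-5}$.
Then $M^\pi=3300$, which exceeds the fluid requirement $M^*<4$. No iteration lasts
more than $36$, so \eqref{eq:drift} holds. Also $\theta_2\ge0.4$ and $L<22$, so
$C=3610$ satisfies \eqref{eq:capacity}.

At the third launch, the projected state has $1000$ prompts at stage~$1$ and at
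least $1000$ in queue~$2$, and so is charged at least $4000$ units. The first
cohort has left $Y\sim\mathrm{Binomial}(1000,0.05)$ survivors. Unless
$Y\in\{0,100\}$, one of them is unselected, so an eviction occurs by this launch.
The launch precedes $H$ if the $3000$th prompt arrives by time $9000$. By
Chebyshev's inequality, the eviction probability is at least
$1-47.5/50^2-3000/6000^2>0.98$, which exceeds $\delta$.
\end{example}

\end{document}
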